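# AN ELEMENTARY PROOF OF THE RATE OF CONVERGENCE OF LOCALLY ADAPTIVE REGRESSION SPLINES

Claude

*Autonomous unpublished manuscript*

Least squares estimation with a penalty on the total variation of the $(k-1)$th derivative is studied, for a fixed design in $[0,1]$ and independent subgaussian errors. Suppose that this variation is at most $c_n$ for the regression function and that the smoothing parameter is of suitable order. Mammen and van de Geer (1997) showed that the error in empirical norm is then $O_P(n^{-k/(2k+1)}c_n^{1/(2k+1)})$, apart from a polynomial component of size $O_P(n^{-1/2})$. We give a short proof of their theorem which needs neither entropy bounds nor chaining. It rests on Rolle's theorem and on the probability that a random walk crosses a straight line. The version with knots at the design points is included, under the original mesh condition for $k\ge3$.

*AMS subject classifications.* Primary 62G08; secondary 62G20.

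*Key words and phrases.* Penalized least squares, total variation, splines, rates of convergence, maximal inequality.

## 1. Introduction.

In this paper we give an elementary derivation of the rate of convergence of least squares estimates with total variation penalties. The observations are

$$Y_i=m_0(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $n\ge2$ and the points $0\le x_1\le\cdots\le x_n\le1$ are nonrandom and otherwise arbitrary. The errors are independent, have mean zero and satisfy $E\exp(\beta\varepsilon_i^2)\le\Gamma$ for positive constants $\beta,\Gamma$. We use this condition in the equivalent form

$$E\exp(s\varepsilon_i)\le\exp(\sigma^2s^2/2)\quad\text{for all real }s,\tag{1.2}$$

where $\sigma>0$ depends only on $\beta$ and $\Gamma$ [see Proposition 2.5.2 in Vershynin (2018)]. In particular, $E\varepsilon_i^2\le\sigma^2$. For a fixed integer $k\ge1$ and for $\lambda>0$, let $\hat m_{k,\lambda}$ be any minimizer of

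$$F_{k,\lambda}(m)=\sum_{i=1}^n\bigl(Y_i-m(x_i)\bigr)^2+\lambda J(m),\qquad J(m)=\mathrm{TV}(m^{(k-1)}).\tag{1.3}$$

These are the locally adaptive regression splines of Mammen and van de Geer (1997). The main result of that paper, Theorem 10, gives their rate of convergence. For bounded $J(m_0)$ and $\lambda$ of order $n^{1/(2k+1)}$ it is the minimax rate $n^{-k/(2k+1)}$. We prove all assertions of that theorem under its original assumptions (Theorem 5 below). The other results of that paper, on abstract penalties, bivariate designs and pointwise limits, are not treated here.

The original proof combines entropy bounds for smoothness classes [Birman and Solomjak (1967)] with a bound for a weighted empirical process, obtained by chaining and peeling [van de Geer (1990)]. For restricted knots it also uses quasi-interpolants [de Boor and Fix (1973)]. The later derivations of the exact rate that we know either invoke the theorem [Tibshirani (2014)] or again use entropy [see Sadhanala and Tibshirani (2019) and Guntuboyina, Lieu, Chatterjee and Sen (2020)].

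Two approaches without entropy are closest to ours. Ortelli and van de Geer (2021), building on Dalalyan, Hebiri and Lederer (2017), project the errors onto piecewise polynomials and let the penalty dominate the remainder. For the discrete version of (1.3), with equidistant design and Gaussian errors, this gives the rate up to a logarithmic factor. Chatterjee (2026) bounds the pointwise error for $k=1$ by maxima of penalized averages of the errors over intervals. His bounds also contain logarithmic factors, and for $k>1$ they concern different estimates. [For $k=1$ and piecewise constant $m_0$, the exact pointwise rate is in Ghoshal, Goswami and Chatterjee (2027).]

We use the projection of the first approach and maximal averages of the kind found in the second. Two observations connect them and remove the logarithm. First, the maximal averages control the scalar product of the errors with every vector, and only their Euclidean norm enters. Hence one needs their second moment at a single index, and no union bound over locations or scales. Second, the residual of a piecewise least squares polynomial fit has small first-order variation, whatever the design. This reduces every $k$ to the case $k=1$.

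These facts are stated in Section 2 and the rates in Section 3. Section 4 contains the proofs.

## 2. Maximal averages and piecewise polynomials.

Throughout, $J(m)<\infty$ means for $k=1$ that $m$ has bounded variation on $[0,1]$. For $k\ge2$ it means that $m^{(k-2)}$ is an indefinite integral of a function $m^{(k-1)}$ of bounded variation, which we take right continuous on $[0,1)$ and left continuous at $1$. Then $J$ is a seminorm which vanishes on the space $\mathscr P_k$ of polynomials of degree at most $k-1$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm in $\mathbf R^n$, and $\|\cdot\|_n=n^{-1/2}\|\cdot\|$. In scalar products, norms and projections, a function stands for the vector of its values at the design points. For $r\in\mathbf R^n$ put

$$V(r)=|r_1|+\sum_{i=1}^{n-1}|r_{i+1}-r_i|+|r_n|.$$

A *block* is a nonempty set of consecutive indices in $\{1,\dots,n\}$. With $S(I)=\sum_{j\in I}\varepsilon_j$ and a constant $b>0$, define $u=(u_1,\dots,u_n)$ by

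$$u_i=\max_{I\ni i}\frac{(|S(I)|-2b)_+}{\#I},\tag{2.1}$$

where the maximum runs over the blocks containing $i$.

**PROPOSITION 1.** *For all $r\in\mathbf R^n$,*

$$\langle\varepsilon,r\rangle\le\|u\|\,\|r\|+bV(r).\tag{2.2}$$

*For independent errors satisfying* (1.2), *we have $Eu_i^2\le2\sigma^4/b^2$ for every $i$.*

The proof of (2.2) uses the discrete form of the coarea formula of Fleming and Rishel (1960). The treatment of maximal averages by martingale inequalities is familiar from isotonic regression [see Zhang (2002)]. The resulting order $n/b^2$ for $E\|u\|^2$ also appears in a dual problem: it is the order of the least energy of a path which stays within distance $b$ of a Wiener process up to time $n$ [Lifshits and Setterqvist (2015)].

Next, divide $[0,1]$ into $M\ge1$ disjoint intervals of length $1/M$, called *cells*. Let $P_M$ be the orthogonal projection in $\mathbf R^n$ onto the functions which agree on each cell with an element of $\mathscr P_k$. A cell may contain any number of design points.

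**PROPOSITION 2.** *For every design and every $g$ with $J(g)<\infty$,*

$$V(g-P_Mg)\le2M^{1-k}J(g).$$

The proof counts sign changes, as in the classical argument for the zeros of orthogonal polynomials [see Section 3.3 in Szegő (1975)]. A related uniform bound for polynomial residuals, going back to Mammen (1991), is a step of the original entropy proof.

Nothing more is needed for $\hat m_{k,\lambda}$. The theorem also covers the minimizer $\hat m^T_{k,\lambda}$ of $F_{k,\lambda}$ over the splines of order $k$ with knots in

$$T=\{x_1,\dots,x_n\}\setminus\{x_i:\ i\le\lceil k/2\rceil\text{ or }i>n-\lfloor k/2\rfloor\}.$$

This spline space $\mathscr S_{k,T}$ is spanned by $\mathscr P_k$ and the functions $(x-t)_+^{k-1}$, $t\in T$, where $(x-t)_+^0=\mathbf 1(x\ge t)$. Put $\delta=\max_i(x_{i+1}-x_i)$.

**PROPOSITION 3.** *If $J(m)<\infty$, there exists $\tilde m\in\mathscr S_{k,T}$ with*

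$$\|\tilde m-m\|_n\le d_k\delta^{k-1}J(m)\quad\text{and}\quad J(\tilde m)\le d_kJ(m),$$

*where $d_k$ depends only on $k$. For $k\le2$ one can have in addition $\|\tilde m-m\|_n=0$.*

This is essentially Proposition 7 of Mammen and van de Geer (1997). We prove it directly by Lagrange interpolation of $(x-t)_+^{k-1}$ in the variable $t$, a device close to the classical construction of B-splines by divided differences.

## 3. Rates of convergence.

Let $\Pi=P_1$ be the orthogonal projection onto $\mathscr P_k$, and let $\Pi^\perp g=g-\Pi g$. We first state a finite sample inequality, in which $m_0$ is arbitrary.

**THEOREM 4.** *Assume* (1.1) *with independent errors satisfying* (1.2). *For every constant $\lambda_0>0$ there is a random variable $W\ge0$ with*

$$EW^2\le(k+128)\,\sigma^2\bigl(n\sigma^2/\lambda_0^2\bigr)^{1/(2k-1)}\tag{3.1}$$

*such that the following holds for every realization of the errors. If $\lambda\ge\lambda_0$, if $\mathscr G\supseteq\mathscr P_k$ is a linear space on which $J$ is finite, and if $\hat m$ minimizes $F_{k,\lambda}$ over $\mathscr G$, then $\Pi\hat m=\Pi Y$ and, for all $m\in\mathscr G$,*

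$$\|\Pi^\perp(\hat m-m_0)\|^2+\lambda J(\hat m)\le4\|\Pi^\perp(m-m_0)\|^2+3\lambda J(m)+6W^2.\tag{3.2}$$

Oracle inequalities of a similar form were derived from entropy bounds by Sadhanala and Tibshirani (2019). Because one variable $W$ serves for all $\lambda\ge\lambda_0$, the smoothing parameter may depend on the data in any way. A positive random sequence $\lambda_n$ is called of order $a_n$ if both $\lambda_n/a_n$ and $a_n/\lambda_n$ are $O_P(1)$. In the next theorem the design and $m_0$ may change with $n$, while $k$ and $\sigma$ are fixed.

**THEOREM 5** [Mammen and van de Geer (1997), Theorem 10]. *Assume* (1.1) *with independent errors satisfying* (1.2), *and let $J(m_0)\le c_n$ for a positive sequence $c_n$. Then*

$$\|\Pi(\hat m_{k,\lambda}-m_0)\|_n=O_P(n^{-1/2}).$$

*If the possibly random $\lambda=\lambda_n$ is of order $n^{1/(2k+1)}c_n^{-(2k-1)/(2k+1)}$, then*

$$\|\Pi^\perp(\hat m_{k,\lambda}-m_0)\|_n=O_P\bigl(n^{-k/(2k+1)}c_n^{1/(2k+1)}\bigr)\quad\text{and}\quad J(\hat m_{k,\lambda})=O_P(c_n).$$

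*The same conclusions hold for $\hat m^T_{k,\lambda}$ if $k\le2$, or if $k\ge3$ and*

$$\delta=O\bigl(n^{-k/((k-1)(2k+1))}c_n^{-2k/((k-1)(2k+1))}\bigr).\tag{3.3}$$

No condition is placed on the growth or decay of $c_n$, and ties among the design points are allowed.

## 4. Proofs.

We use the inequality of Ville (1939): a nonnegative supermartingale which starts at $1$ reaches a level $a>0$ with probability at most $1/a$. We also note that for a nonrandom orthogonal projection $Q$,

$$E\|Q\varepsilon\|^2=\sum_iQ_{ii}E\varepsilon_i^2\le\sigma^2\operatorname{rank}Q.\tag{4.1}$$

**PROOF OF PROPOSITION 1.** Every block $I$ competes in (2.1) for each of its elements. Therefore $|S(I)|\le\sum_{i\in I}u_i+2b$. An arbitrary index set $B$ consists of $V(\mathbf 1_B)/2$ maximal blocks, so that

$$|S(B)|\le\sum_{i\in B}u_i+bV(\mathbf 1_B).$$

For a vector $r\ge0$, apply this to $B_t=\{i:r_i>t\}$ and integrate over $t>0$. Since $\int_0^\infty\mathbf 1_{B_t}\,dt=r$ and $\int_0^\infty V(\mathbf 1_{B_t})\,dt=V(r)$, we get

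$$|\langle\varepsilon,r\rangle|\le\langle u,r\rangle+bV(r).$$

A general $r$ equals $r_+-r_-$, with $V(r_+)+V(r_-)=V(r)$. Hence $\langle\varepsilon,r\rangle\le\sum_iu_i|r_i|+bV(r)$, and the Cauchy–Schwarz inequality gives (2.2).

Now fix $i$ and $t>0$. If $u_i>t$, some block $I\ni i$ has $|S(I)|>2b+t\,\#I$. Split it into the indices $j\ge i$ and $j<i$. One of the two parts, $I'$ say, has $|S(I')|>b+t\,\#I'$. Thus one of the four random walks

$$Z_l=\pm(\varepsilon_i+\cdots+\varepsilon_{i+l-1}),\qquad Z_l=\pm(\varepsilon_{i-1}+\cdots+\varepsilon_{i-l})$$

crosses the line $b+tl$. With $s=2t/\sigma^2$, condition (1.2) shows for each of them that $\exp(s(Z_l-tl))$ is a supermartingale starting at $1$. Ville's inequality gives $P(u_i>t)\le4\exp(-2bt/\sigma^2)$. Consequently,

$$Eu_i^2\le\int_0^\infty8t\exp(-2bt/\sigma^2)\,dt=2\sigma^4/b^2.\qquad\square$$

**PROOF OF PROPOSITION 2.** Fix a cell $A$, and write $\mathrm{TV}_A$ for the variation on $A$. Put $v_A=\mathrm{TV}_A(g^{(k-1)})$, so that $\sum_Av_A\le J(g)$. Let $f=g-p$, where $p\in\mathscr P_k$ is a least squares fit to $g$ at the design points in $A$. Let $r^A$ be the vector with entries $f(x_i)\mathbf 1(x_i\in A)$. Since $g-P_Mg=\sum_Ar^A$, it is enough to show that

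$$V(r^A)\le2\,\mathrm{TV}_A(f)\le2M^{1-k}v_A\tag{4.2}$$

whenever $r^A\ne0$. The normal equations are

$$\sum_{i:\,x_i\in A}f(x_i)q(x_i)=0\quad\text{for all }q\in\mathscr P_k.\tag{4.3}$$

Taking $q=1$, we see that the sequence $(f(x_i):x_i\in A)$ takes both signs. The absolute values of its first and last terms therefore add up to at most its variation, which is at most $\mathrm{TV}_A(f)$. This proves the first inequality in (4.2). For $k=1$ the second is an equality.

Let $k\ge2$. We claim that the continuous function $f$ has at least $k$ distinct zeros in $A$. Otherwise, let $q(x)=\prod(x-z)$, the product being over the zeros $z$ in the interior of $A$ at which $f$ changes sign. Then $q\in\mathscr P_k$, and on $A$ the function $fq$ keeps one sign and vanishes only where $f$ does. Because $r^A\neq0$, this contradicts (4.3).

By Rolle's theorem, each of $f,\dots,f^{(k-2)}$ has at least two zeros in $A$. Between two zeros of $f^{(k-2)}$ the function $f^{(k-1)}$ has integral zero, so it takes a value $\ge0$ and a value $\le0$. Its variation on $A$ is $v_A$, and thus $|f^{(k-1)}|\le v_A$ on $A$. Integrating $k-2$ times, each time from a zero, we find $|f'|\le M^{2-k}v_A$ on $A$. Hence $\mathrm{TV}_A(f)=\int_A|f'|\le M^{1-k}v_A$. $\square$

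**PROOF OF PROPOSITION 3.** Let $z_1<z_2<\cdots$ be the distinct design points. For $k=1$, interpolate $m$ at these points by a right continuous step function with jumps in $T$. For $k=2$, interpolate by a broken line with knots in $T$. Its slopes are $\int_0^1m'(z_j+\theta(z_{j+1}-z_j))\,d\theta$, and for each $\theta$ the arguments increase with $j$. So in both cases $J(\tilde m)\le J(m)$.

Let $k\ge3$ and $L=4k\delta$. On $[x_1,x_n]$, Taylor's formula reads

$$m(x)=p(x)+\frac1{(k-1)!}\int_{(x_1,x_n]}(x-t)_+^{k-1}\,d\mu(t),\tag{4.4}$$

where $p\in\mathscr P_k$ and the signed measure $\mu=dm^{(k-1)}$ has total variation at most $J(m)$. If $x_n-x_1\le L$, take $\tilde m=p$. The error is then at most $L^{k-1}J(m)$.

Otherwise, cover $[x_1,x_n]$ by finitely many subintervals $[a,a+L]$, and assign each $t$ to the first one containing it. In each subinterval choose design points

$$t_j\in[a+(k+2j-1)\delta,\ a+(k+2j)\delta],\qquad j=1,\dots,k.$$

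They are at distance at least $k\delta$ from $x_1$ and $x_n$, so they belong to $T$. They are at least $\delta$ apart, so their Lagrange basis polynomials $\ell_1,\dots,\ell_k$ satisfy $\sum_j|\ell_j(t)|\le D=k(4k)^{k-1}$ on $[a,a+L]$. For $t$ assigned to this subinterval put

$$s_t(x)=\sum_{j=1}^k\ell_j(t)(x-t_j)_+^{k-1}.$$

For $x\le a$, both $s_t(x)$ and $(x-t)_+^{k-1}$ vanish. For $x\ge a+L$ they agree, because interpolation reproduces the polynomial $t\mapsto(x-t)^{k-1}$. In between they differ by at most $(1+D)L^{k-1}$.

Define $\tilde m$ by putting $s_t(x)$ in place of $(x-t)_+^{k-1}$ in (4.4). Then $\tilde m\in\mathscr S_{k,T}$, $J(\tilde m)\le DJ(m)$, and $|\tilde m-m|\le(1+D)L^{k-1}J(m)$ on $[x_1,x_n]$. $\square$

**PROOF OF THEOREM 4.** Choose

$$\nu=(n\sigma^2/\lambda_0^2)^{1/(2k-1)},\qquad M=\lceil\nu\rceil,\qquad b=\lambda_0M^{k-1}/8.$$

The operator $Q=P_M-\Pi$ is an orthogonal projection of rank at most $k(M-1)\le k\nu$. Indeed, the range of $P_M$ is spanned by $\mathscr P_k$ and the polynomial pieces on $M-1$ of the cells. Put $W=(\|Q\varepsilon\|^2+\|u\|^2)^{1/2}$. By (4.1) and Proposition 1,

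$$EW^2\le k\sigma^2\nu+2n\sigma^4/b^2=k\sigma^2\nu+128\sigma^2\nu^{2k-1}M^{2-2k}\le(k+128)\sigma^2\nu,$$

which is (3.1).

For $g$ with $J(g)<\infty$, let $r=g-P_Mg$. The decomposition $\Pi^\perp g=Qg+r$ is orthogonal. Propositions 1 and 2 and the Cauchy–Schwarz inequality give

$$\langle\varepsilon,\Pi^\perp g\rangle\le\|Q\varepsilon\|\,\|Qg\|+\|u\|\,\|r\|+bV(r)\le W\|\Pi^\perp g\|+\frac{\lambda_0}4J(g).\tag{4.5}$$

Now write

$$F_{k,\lambda}(g)=\|\Pi(Y-g)\|^2+\|\Pi^\perp(Y-g)\|^2+\lambda J(g).$$

Adding an element of $\mathscr P_k$ to $g$ affects only the first term and can make it zero. Hence $\Pi\hat m=\Pi Y$, and $\hat m$ minimizes the sum of the other two terms over $\mathscr G$. Put $e=\|\Pi^\perp(\hat m-m_0)\|$ and $a=\|\Pi^\perp(m-m_0)\|$. Comparing $\hat m$ with $m$, and then using (4.5) and $\lambda_0\le\lambda$, we obtain

$$\begin{aligned}e^2+\lambda J(\hat m)&\le a^2+\lambda J(m)+2\langle\varepsilon,\Pi^\perp(\hat m-m)\rangle\\&\le a^2+\lambda J(m)+2W(e+a)+\frac\lambda2\bigl(J(\hat m)+J(m)\bigr).\end{aligned}$$

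Since $2We\le e^2/2+2W^2$ and $2Wa\le a^2+W^2$, this implies (3.2). $\square$

**PROOF OF THEOREM 5.** Let $\hat m$ be either of the two estimates. By Theorem 4, $\Pi(\hat m-m_0)=\Pi\varepsilon$ for every $\lambda>0$. The first assertion follows from (4.1).

Put $N=(nc_n^2)^{1/(2k+1)}$, so that $\lambda$ is of order $N/c_n$. The other two assertions amount to

$$\|\Pi^\perp(\hat m-m_0)\|^2+\lambda J(\hat m)=O_P(N).\tag{4.6}$$

For $\hat m_{k,\lambda}$, take $\mathscr G=\{g:J(g)<\infty\}$ and $m=m_0$. For $\hat m^T_{k,\lambda}$, take $\mathscr G=\mathscr S_{k,T}$ and let $m$ be the approximation of $m_0$ from Proposition 3. Condition (3.3) says that $n\delta^{2k-2}c_n^2=O(N)$. Thus in all cases $\|m-m_0\|^2=O(N)$ and $J(m)=O(c_n)$.

Given $\eta>0$, choose $K$ such that, for all large $n$,

$$N/(Kc_n)\le\lambda\le KN/c_n$$

with probability at least $1-\eta$. Apply Theorem 4 with $\lambda_0=N/(Kc_n)$. Then $n/\lambda_0^2=K^2N^{2k-1}$, so (3.1) gives $EW^2\le CN$, where $C$ depends only on $k$, $\sigma$ and $K$. By Markov's inequality, $W^2\le CN/\eta$ with probability at least $1-\eta$. Hence, with probability at least $1-2\eta$, inequality (3.2) holds and its right-hand side is at most $C'N$, with $C'$ independent of $n$. This proves (4.6). $\square$

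## REFERENCES

BIRMAN, M. S. and SOLOMJAK, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* **2** 295–317.

CHATTERJEE, S. (2026). Minmax trend filtering: generalizations of total variation denoising via a local minmax/maxmin formula. *Ann. Statist.* To appear. arXiv:2410.03041.

DALALYAN, A. S., HEBIRI, M. and LEDERER, J. (2017). On the prediction performance of the Lasso. *Bernoulli* **23** 552–581.

DE BOOR, C. and FIX, G. (1973). Spline approximation by quasiinterpolants. *J. Approx. Theory* **8** 19–45.

FLEMING, W. H. and RISHEL, R. (1960). An integral formula for total gradient variation. *Arch. Math.* **11** 218–222.

GHOSHAL, D., GOSWAMI, S. and CHATTERJEE, S. (2027). Limit distribution theory for univariate total variation denoising. Preprint, arXiv:2612.47023.

GUNTUBOYINA, A., LIEU, D., CHATTERJEE, S. and SEN, B. (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.* **48** 205–229.

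LIFSHITS, M. and SETTERQVIST, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Process. Appl.* **125** 401–427.

MAMMEN, E. (1991). Nonparametric regression under qualitative smoothness assumptions. *Ann. Statist.* **19** 741–759.

MAMMEN, E. and VAN DE GEER, S. (1997). Locally adaptive regression splines. *Ann. Statist.* **25** 387–413.

ORTELLI, F. and VAN DE GEER, S. (2021). Prediction bounds for higher order total variation regularized least squares. *Ann. Statist.* **49** 2755–2773.

SADHANALA, V. and TIBSHIRANI, R. J. (2019). Additive models with trend filtering. *Ann. Statist.* **47** 3032–3068.

SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.

TIBSHIRANI, R. J. (2014). Adaptive piecewise polynomial estimation via trend filtering. *Ann. Statist.* **42** 285–323.

VAN DE GEER, S. (1990). Estimating a regression function. *Ann. Statist.* **18** 907–924.

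VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press.

VILLE, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars, Paris.

ZHANG, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* **30** 528–555.
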